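# Optimal rates for high-order principal components and for the covariance operator in relative error from synchronously sampled functional data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many principal components of a Gaussian process can be recovered from $n$ noisy curves observed on a common grid of $p$ points. The covariance kernel is Hölder smooth of order $\gamma$ above the diagonal and elliptic, that is, an interior point of the cone of such kernels. For $\gamma>3$, all but a bounded number of the eigenvalues are simple. The associated eigenfunctions can be estimated consistently in the supremum norm, simultaneously up to index $k$, if and only if $k$ is of smaller order than
$$k^\star=\min\big(p^{\gamma-1},\ (np^2)^{\frac{\gamma-1}{2\gamma+1}},\ n^{1/2}p^{1/4}\big).$$
This number can be much larger than $p$, or than $n$, and hence than the rank of the empirical covariance matrix. For large $k$ the minimax rate is $\min(1,k/k^\star)$, and the threshold $\gamma=3$ is exact. We also obtain the minimax rate for estimating the covariance operator with small relative error in all directions at once. This loss controls the inverse operator and the efficiency of all linear predictions, and consistency is possible precisely if $\gamma>2$. The rates contain no logarithmic factors, and the estimators are explicit.

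*Keywords.* Covariance kernel, functional principal components, Liouville–Green approximation, optimal rates of convergence, relative error, synchronous design

## 1 Introduction

In functional data analysis, an estimated covariance kernel is mostly used through its principal components or through its inverse, for example in regression and prediction. Both involve small eigenvalues, about which a bound on the absolute error says little. This raises two basic questions. How many principal components can be estimated? And can the covariance operator be estimated with small *relative* error?

For fully observed curves with polynomially decaying eigenvalues, the benchmark error for the $k$-th eigenfunction is $k/\sqrt n$ (Hall and Horowitz, 2007; Wahl, 2022). For $p$ random design points per curve, Zhou et al. (2025) give upper bounds for diverging $k$, and Yan and Yao (2026) derive minimax rates. For eigenvalues of order $k^{-2}$ these rates contain the term $kn^{-1/2}(1+k^2/p)$.

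For synchronous designs, Belhakem et al. (2025) and Bourarach et al. (2026) study the $L_2$ risk under smoothness of the kernel on the whole square. Berger and Holzmann (2024), following Mohammadi and Panaretos (2024), only require smoothness above the diagonal. They find the optimal sup-norm rate for the kernel and pose sup-norm estimation of principal components as an open problem. Holzmann and Wilk (2026) solve it for fixed $k$. With eigengaps of order $k^{-3}$, the standard perturbation bound turns the rate for the kernel into $L_2$ consistency up to about $k=\min(p^{\gamma/3},n^{1/6})$. None of these results reaches beyond $k=\sqrt n$.

Two-sided relative bounds between covariances are the classical condition for nearly efficient prediction under a misspecified model (Cleveland, 1971; Stein, 1999). Chen and Sanz-Alonso (2024) estimate the precision matrix of a Gaussian process at the observed sites. We are not aware of minimax results in relative error for the infinite-dimensional operator from noisy discrete data.

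Here we answer both questions in the model of Berger and Holzmann (2024), on the interior of their parameter set. Every kernel in this interior has a kink on the diagonal. We show that for $\gamma>3$ the kink, a function of one variable, determines the high-order eigenfunctions up to a vanishing error. Estimating the kink therefore recovers components which oscillate much faster than the grid. The price is a phase error proportional to the index, and we prove that it cannot be avoided. The lower bounds cited above are not contradicted, since they concern classes in which neighbouring eigenfunctions can be rotated freely.

Section 2 introduces the model and the estimators, and Section 3 states the upper and lower bounds. Section 4 treats non-Gaussian processes and processes started at zero. Section 5 concludes, and the proofs are in Section 6.

We write $\lesssim$, $\simeq$ and $\mathcal O$ for bounds whose constants depend only on the fixed parameters $\gamma,L,\kappa,\sigma,C_0$ introduced below. All statements hold once $n$ and $p$ exceed such a constant, with no relation between them. Further, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ denote the $L_2$ and supremum norms, $\|\cdot\|$ a Hilbert space or operator norm, and $\|\cdot\|_F$ the Frobenius norm.

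## 2 The model, elliptic kernels and the estimators

We observe
$$Y_{i,j}=\mu(x_j)+Z_i(x_j)+\epsilon_{i,j},\qquad i=1,\dots,n,\quad j=1,\dots,p, \tag{1}$$
at known points $0\le x_1<\dots<x_p\le1$. The mean $\mu$ is arbitrary. The $Z_i$ are independent copies of a centered process $Z$ with covariance kernel $\Gamma$. The errors are centered, mutually independent and independent of the $Z_i$.

**Assumption 1 (Distributions).** The process $Z$ is Gaussian, and $\epsilon_{i,j}\sim\mathcal N(0,\sigma_j^2)$ with unknown $\sigma_j\le\sigma$.

**Assumption 2 (Design).** For some $C_0\ge1$ we have $x_{j+1}-x_j\ge1/(C_0p)$, and each subinterval of $[0,1]$ of length $C_0/p$ contains a design point.

Let $T=\{(x,y):0\le x\le y\le1\}$, and let $m$ be the largest integer strictly smaller than $\gamma$. The Hölder norm $\|\Gamma\|_{\gamma;T}$ is the largest supremum over $T$ of a partial derivative of order at most $m$ in absolute value, plus the largest $(\gamma-m)$-Hölder constant on $T$ of a derivative of order $m$.

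For a finite signed measure $\nu$ on $[0,1]$ put $\Gamma[\nu]=\iint\Gamma\,d\nu\,d\nu$, the variance of $\int Z\,d\nu$. Write $\Gamma\preceq\Gamma'$ if $\Gamma[\nu]\le\Gamma'[\nu]$ for all $\nu$. With $\Gamma_0(x,y)=1+x\wedge y$ and $\kappa>0$, our class of *elliptic* kernels is
$$\mathcal E(\gamma)=\big\{\Gamma\text{ symmetric}:\ \|\Gamma\|_{\gamma;T}\le L,\ \ \Gamma\succeq\kappa\,\Gamma_0\big\}.$$

To a symmetric kernel $\Gamma$ which is $C^2$ on $T$ we associate
$$b_0=\Gamma(0,0),\quad b(y)=\partial_2\Gamma(0,y),\quad a(x)=\partial_1\Gamma(x,x)-\partial_2\Gamma(x,x),\quad g=\partial_1\partial_2\Gamma .$$
Derivatives are taken within $T$, and $g$ is extended symmetrically to the square. We call $a$ the *kink*. On $\mathbb H=\mathbb R\oplus L_2[0,1]$ define
$$A_\Gamma(u_0,u)=\Big(b_0u_0+\langle b,u\rangle,\ \ u_0b+au+\int_0^1g(\cdot,y)u(y)\,dy\Big),$$
and for a measure $\nu$ let $J\nu=\big(\nu[0,1],\ t\mapsto\nu(t,1]\big)\in\mathbb H$.

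**Lemma 1.** *Every symmetric $\Gamma$ which is $C^2$ on $T$ satisfies*
$$\Gamma(x,y)=b_0+\int_0^xb+\int_0^yb+\int_0^{x\wedge y}a+\int_0^x\!\!\int_0^yg, \tag{2}$$
*and $\Gamma[\nu]=\langle J\nu,A_\Gamma J\nu\rangle$. The range of $J$ is dense and $A_{\Gamma_0}=I$. In particular, $\Gamma\succeq\kappa\Gamma_0$ is equivalent to $A_\Gamma\succeq\kappa I$ and implies $a\ge\kappa$. For $\gamma>2$ we have $\|A_\Gamma\|\lesssim\|\Gamma\|_{\gamma;T}$.*

Decompositions of this kind are classical, see Sacks and Ylvisaker (1966), Shepp (1966) and Ritter et al. (1995).

**Example 1 (Ellipticity is generic).** Let $\gamma>2$, and consider the cone of covariance kernels with $\|\Gamma\|_{\gamma;T}<\infty$. If $\Gamma$ is an interior point, then $\Gamma-\kappa\Gamma_0\succeq0$ for some $\kappa>0$. The converse holds by Lemma 1. Thus the elliptic kernels are exactly the interior of the cone. They are dense in it, since $\Gamma+\kappa\Gamma_0$ is always elliptic.

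**Example 2 (A reference kernel).** The kernel $\Gamma_N(x,y)=\cosh(x\wedge y)\cosh(1-x\vee y)/\sinh1$ is the Green function of $1-d^2/dx^2$ with Neumann conditions. Its eigenvalues are $(1+\pi^2(k-1)^2)^{-1}$, with eigenfunctions $e_1=1$ and $e_k(x)=\sqrt2\cos(\pi(k-1)x)$. Its kink is $1$, and $\Gamma_N\succeq\Gamma_0/2$, see Section 6.1. We assume throughout that $L\ge8\kappa\|\Gamma_N\|_{\gamma;T}$, so that the class is not degenerate.

We use two kinds of loss. The *relative error* of an estimate $\tilde\Gamma$ is
$$d(\tilde\Gamma,\Gamma)=\inf\big\{\delta\ge0:\ (1-\delta)\Gamma\preceq\tilde\Gamma\preceq(1+\delta)\Gamma\big\}.$$
Let $\lambda_1\ge\lambda_2\ge\dots>0$ and $\phi_1,\phi_2,\dots$ be the eigenvalues and orthonormal eigenfunctions of $\Gamma$ on $L_2[0,1]$. For eigenfunctions we use the pseudometrics
$$\ell_r(\phi,\psi)=\min\big(1,\ \|\phi-\psi\|_r,\ \|\phi+\psi\|_r\big),\qquad r\in\{2,\infty\}.$$
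Upper bounds are proved for $\ell_\infty$, and lower bounds for the smaller loss $\ell_2$.

To define the estimators, split $[0,1]$ into $K$ consecutive cells $I_1,\dots,I_K$ of length $h=1/K$. Here $3\le K\le c_0p$, with $c_0>0$ small in terms of $m$ and $C_0$. Let $P_{i,u}$ be the least squares polynomial of degree $m$ for the observations of curve $i$ in $I_u$, regarded as a function on $\mathbb R$. With $\bar P_u=n^{-1}\sum_iP_{i,u}$, put
$$\hat R_{u,v}(x,y)=\frac1{n-1}\sum_{i=1}^n\big(P_{i,u}(x)-\bar P_u(x)\big)\big(P_{i,v}(y)-\bar P_v(y)\big).$$
We only use $u<v$. Thus, as in Berger and Holzmann (2024), only empirical covariances above the diagonal enter, and $\mu$ cancels. Let $\bar u$ be the element of $\{2,\dots,K-1\}$ closest to $u$. For $x\in I_u$, $y\in I_v$ and $x\le y$ set
$$\begin{aligned}
\hat b_0&=\hat R_{1,2}(0,0),\qquad \hat b(y)=\partial_2\hat R_{1,v\vee2}(0,y),\\
\hat a(x)&=\partial_1\hat R_{\bar u,\bar u+1}(x,x)-\partial_2\hat R_{\bar u-1,\bar u}(x,x),\\
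\hat g(x,y)&=\hat g(y,x)=\begin{cases}\partial_1\partial_2\hat R_{u,v}(x,y),&u<v,\\ \partial_1\partial_2\hat R_{\bar u,\bar u+1}(x,y),&u=v.\end{cases}
\end{aligned}\tag{3}$$
The kernel estimator $\hat\Gamma_K$ is obtained by inserting (3) into (2).

For high-order eigenfunctions we use only $\hat a$. For a positive function $a$ and $k\ge2$ let
$$S=\int_0^1\sqrt a,\qquad q(x)=\frac1S\int_0^x\sqrt a,\qquad \Phi_k[a]=\sqrt{2q'}\,\cos\big(\pi(k-1)q\big). \tag{4}$$
Let $\bar a$ be the step function formed by the averages of $\hat a$ over $M$ intervals of equal length. We set $\tilde\phi_k=\Phi_k[\bar a]$ if $\bar a$ is positive, and $\tilde\phi_k=0$ otherwise.

## 3 Optimal rates of convergence and the number of estimable components

Assumptions 1 and 2 are in force in this section. The rates are expressed through
$$\rho=\max\Big(p^{-(\gamma-2)},\ (np^2)^{-\frac{\gamma-2}{2\gamma+1}},\ n^{-\frac{\gamma-2}{2\gamma-3}}\Big),\qquad k^\star=\min\Big(p^{\gamma-1},\ (np^2)^{\frac{\gamma-1}{2\gamma+1}},\ n^{1/2}p^{1/4}\Big).$$

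### 3.1 Upper bounds

**Theorem 1.** *Let $\gamma>2$ and $3\le K\le\min(c_0p,n)$. Then*
$$\sup_{\Gamma\in\mathcal E(\gamma)}\mathbb E\,d(\hat\Gamma_K,\Gamma)\lesssim K^{2-\gamma}+\Big(1+\frac{K^2}p\Big)\sqrt{\frac Kn}.$$
*For $K\simeq\min\big(p,(np^2)^{1/(2\gamma+1)},n^{1/(2\gamma-3)}\big)$ the right side is of order $\rho$.*

We write $\hat\Gamma$ for the estimator with this choice of $K$.

**Remark 1 (The regimes).** The three terms of $\rho$ take over from one another at $p\simeq n^{1/(2\gamma-1)}$ and $p\simeq n^{2/(2\gamma-3)}$, and so do those of $k^\star$. The intermediate regime therefore has polynomial width. For the sup-norm rate of Berger and Holzmann (2024) it has only logarithmic width. Note also that any estimator of finite rank has relative error at least one. By Lemma 1, so does any estimator which is $C^2$ across the diagonal.

The following consequences of a relative bound are standard. The third is due to Cleveland (1971).

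**Corollary 2.** *Let $\gamma>2$ and $\delta=d(\hat\Gamma,\Gamma)$, so that $\mathbb E\delta\lesssim\rho$. If $\delta<1$, then $\hat\Gamma$ is positive definite and the following statements hold.*

*i). $|\hat\lambda_k/\lambda_k-1|\le\delta$ for the eigenvalues $\hat\lambda_k$ of $\hat\Gamma$ and all $k\ge1$.*

*ii). The inverse forms $\Gamma^{-1}[f]=\sup_\nu\{2\int f\,d\nu-\Gamma[\nu]\}$ satisfy $(1+\delta)^{-1}\Gamma^{-1}[f]\le\hat\Gamma^{-1}[f]\le(1-\delta)^{-1}\Gamma^{-1}[f]$ for all $f$.*

*iii). Let any functional $\int Z\,d\nu_0$ be predicted linearly from any finite set of such functionals. The best predictor under $\hat\Gamma$ has mean squared error at most $(1-\delta^2)^{-1}$ times the optimal one.*

From now on let $\eta=\min(\gamma-3,1)$ if $\gamma>3$. The next result is deterministic.

**Theorem 3.** *Let $\gamma>3$ and $\Gamma\in\mathcal E(\gamma)$, and put $\omega_k=\lambda_k^{-1/2}$. Then $\omega_k\simeq k$ and $\|\phi_k\|_\infty\lesssim1$ for all $k\ge1$. There is a $k_0$, depending only on $\gamma,L,\kappa$, such that for all $k\ge k_0$ and $j\ge1$,*
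$$|\omega_j-\omega_k|\gtrsim|j-k|,\qquad \Big|\omega_k-\frac{\pi(k-1)}S\Big|+\ell_\infty\big(\phi_k,\Phi_k[a]\big)\lesssim k^{-\eta}. \tag{5}$$

For Sturm–Liouville operators, (4) is the Liouville–Green approximation (Olver, 1974). Related spectral results for integral and covariance operators are due to Birman and Solomyak (1970), Khromov (1981), Nazarov and Nikitin (2004) and Chigansky and Kleptsyna (2018). We need the exact index and a remainder which is uniform over a Hölder class of kernels whose inverses are not differential operators, so we give a full proof.

Compute $\tilde\phi_k$ with
$$K\simeq\min\Big(p,\ \max\big((np^2)^{1/(2\gamma+1)},\sqrt p\big)\Big),\qquad M=\lceil\sqrt{k^\star}\rceil. \tag{6}$$
If $k\rho\le k/k^\star+k^{-\eta}$, let $\hat\phi_k$ be a normalized eigenfunction of $\hat\Gamma$ for its $k$-th largest positive eigenvalue, or zero if there is none. Otherwise let $\hat\phi_k=\tilde\phi_k$.

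**Theorem 4.** *Let $\gamma>3$ and $r_k=\min\big(k\rho,\ k/k^\star+k^{-\eta}\big)$. Then*
$$\sup_{\Gamma\in\mathcal E(\gamma)}\mathbb E\Big[\sup_{k\ge k_0}r_k^{-1}\,\ell_\infty(\hat\phi_k,\phi_k)\Big]\lesssim1.$$

**Remark 2 (Comments on the assumptions and the rate).** No eigengap is assumed, since (5) provides it. The first $k_0-1$ components are left out because their eigenvalues may be multiple. Under a gap condition they are covered by Holzmann and Wilk (2026).

The quantity $1/k^\star$ is the rate at which $\hat a$ estimates $x\mapsto\int_0^xa$. For a diffusion this function is the integrated volatility. The factor $p^{-1/4}$ is known from volatility estimation under noise (Gloter and Jacod, 2001), and $\hat a$ is related to the pre-averaging method of Jacod et al. (2009). Berger and Holzmann (2025) use an estimate of the kink as a diagnostic for rough paths.

### 3.2 Lower bounds

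For the lower bounds we take $\mu=0$ and $\sigma_j=\sigma>0$, both known. Infima range over all estimators.

**Theorem 5.** *We have*
$$\inf_{\tilde\Gamma}\sup_{\Gamma\in\mathcal E(\gamma)}\mathbb E\,d(\tilde\Gamma,\Gamma)\gtrsim\begin{cases}\rho,&\gamma>2,\\ 1,&0<\gamma\le2.\end{cases}$$

**Theorem 6.** *i). Let $\gamma>3$. There is a constant $C_1$ such that for all $k\ge C_1(k^\star)^{1/(1+\eta)}$,*
$$\inf_{\tilde\phi}\sup_{\Gamma\in\mathcal E(\gamma)}\mathbb E\,\ell_2(\tilde\phi,\phi_k)\gtrsim\min(1,k/k^\star).$$

*ii). Let $\gamma>2$, $k\ge2$ and $x_j=(j-1/2)/p$. Let $\mathcal E_k(\gamma)$ consist of the kernels in $\mathcal E(\gamma)$ whose first $k+1$ eigenvalues are those of $4\kappa\Gamma_N$. Then*
$$\inf_{\tilde\phi}\sup_{\Gamma\in\mathcal E_k(\gamma)}\mathbb E\,\ell_2(\tilde\phi,\phi_k)\gtrsim\min\Big(1,\ k^{3-\gamma},\ \frac k{\sqrt n}+\frac{k^3}{p\sqrt n}+\frac{k^3}{p^\gamma}\Big).$$

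### 3.3 The number of estimable principal components

**Corollary 7.** *Let $n,p\to\infty$.*

*i). Let $\gamma>3$ and $\bar k=\bar k_{n,p}\ge k_0$. Estimators with*
$$\sup_{\Gamma\in\mathcal E(\gamma)}\mathbb E\max_{k_0\le k\le\bar k}\ell_\infty(\hat\phi_k,\phi_k)\to0$$
*exist if and only if $\bar k=o(k^\star)$. For $k\ge C_1(k^\star)^{1/(1+\eta)}$, the minimax rate for $\phi_k$ under both losses is $\min(1,k/k^\star)$.*

*ii). Let $3<\gamma\le4$ and $x_j=(j-1/2)/p$. For all $k\ge k_1=\min\big(p,(np^2)^{1/(2\gamma)},n^{1/(2\gamma-4)}\big)$, the minimax rate under both losses is $\min(1,\ k^{3-\gamma}+k/k^\star)$.*

*iii). Let $2<\gamma\le3$ and $x_j=(j-1/2)/p$. If $k\gtrsim\min\big(p^{\gamma/3},(np^2)^{1/6},n^{1/2}\big)$, then no estimator of $\phi_k$ is uniformly consistent, even over $\mathcal E_k(\gamma)$.*

**Remark 3 (The size of $k^\star$).** Comparing exponents shows that for every $\gamma>3$:

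- $k^\star/p\to\infty$ if and only if $p=o(n^{2/3})$;
- $k^\star/\sqrt n\to\infty$ if and only if $p/n^{3/(4\gamma-4)}\to\infty$;
- $k^\star/n\to\infty$ if and only if $p/n^2\to\infty$.

By part ii), higher components can even be easier to estimate than lower ones. For $\gamma=4$ and $p\le n^{1/7}$, the minimax rate is $p^{-1}$ at $k=p$. It improves to $p^{-3/2}$ at $k\simeq p^{3/2}$, and it becomes of order one only at $k\simeq p^3$.

**Remark 4 (The threshold).** Rotating $\phi_k$ and $\phi_{k+1}$ by an angle $\vartheta$ changes the kernel by about $\vartheta k^{-3}$ at frequency $k$. This costs $\vartheta k^{3-\gamma}$ in Hölder norm, which explains the threshold $\gamma=3$. The transition is discontinuous. At $\gamma=3$ consistency fails from $\min(p,(np^2)^{1/6},n^{1/2})$ on, whereas $k^\star\ge\min(p^2,(np^2)^{2/7},n^{1/2}p^{1/4})$ for every $\gamma>3$.

## 4 Extensions to non-Gaussian processes and to processes started at zero

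### 4.1 Non-Gaussian processes

Recovery beyond the grid resolution needs only four moments.

**Theorem 8.** *Replace Assumption 1 by the following conditions: the law of $\epsilon_{i,j}$ does not depend on $i$, and*
$$\mathbb E\epsilon_{i,j}^4\lesssim1,\qquad \mathbb EZ(0)^4\lesssim1,\qquad \mathbb E|Z(x)-Z(y)|^4\lesssim|x-y|^2 .$$
*Let $\Gamma\in\mathcal E(\gamma)$. If $\gamma>2$, then $\mathbb E\,d(\hat\Gamma_K,\Gamma)\lesssim K^{2-\gamma}+(1+K^2/p)K/\sqrt n$. If $\gamma>3$, put*
$$k^\dagger=\min\big(p^{\gamma-1},\ (np^2)^{\frac{\gamma-1}{2\gamma+2}},\ n^{1/2}\big),$$
*and compute $\tilde\phi_k$ with $K\simeq\min(p,(np^2)^{1/(2\gamma+2)})$ and $M=\lceil\sqrt{k^\dagger}\rceil$. Then*
$$\mathbb E\sup_{k\ge k_0}\frac{\ell_\infty(\tilde\phi_k,\phi_k)}{k/k^\dagger+k^{-\eta}}\lesssim1 .$$

Here $k^\dagger/p\to\infty$ whenever $p\to\infty$ and $p=o(\sqrt n)$.

### 4.2 Processes started at zero

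Brownian motion and the Ornstein–Uhlenbeck process started at zero satisfy $\Gamma(0,\cdot)=0$ and $\Gamma\succeq\kappa\,(x\wedge y)$. Theorems 1, 3 and 4 remain true if these two conditions replace $\Gamma\succeq\kappa\Gamma_0$. One sets $\hat b_0=0$ and $\hat b=0$, and replaces the cosine in (4) by $\sin(\pi(k-1/2)q)$.

In the proofs, $L_2$ replaces $\mathbb H$, and $x\wedge y$ replaces both $\Gamma_0$ and $\Gamma_N$. The only other change is in Section 6.3. Since $b=0$, no bound on $F(0)$ is needed there, and the left boundary condition becomes $\psi(0)=0$. Step 3 then gives $\psi(t)=\pm\sqrt{2/S}\sin(\omega t)+\mathcal O(\omega^{-\eta})$ and $\cos(\omega S)=\mathcal O(\omega^{-\eta})$. Step 4 identifies the nearest half-integer as $k-1/2$.

## 5 Conclusions and discussion

A kink on the diagonal is usually treated as an obstacle to smoothing. For elliptic kernels it also carries the leading information about the high-order spectrum. Estimating it separately makes the inverse covariance estimable and gives the exact order of the number of recoverable principal components.

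Several questions remain. We have not determined the minimax rate for $\phi_k$ at indices below the ranges in Corollary 7, and we do not claim that the bound $k\rho$ is sharp there. For $\gamma\le3$ we give only a lower bound for the eigenfunctions. The tuning parameters depend on $\gamma$, though not on $L$, $\kappa$ or $\sigma$. Finally, it would be of interest to treat differentiable and fractional processes, whose kernels have other singularities on the diagonal.

## 6 Proofs

### 6.1 Proof of Lemma 1 and preliminaries

For $x\le y$, integrating $g$ in each variable gives
$$\partial_1\Gamma(x,y)=a(x)+\partial_2\Gamma(x,x)+\int_x^yg(x,t)\,dt=a(x)+b(x)+\int_0^yg(x,t)\,dt .$$
Together with $\Gamma(0,y)=b_0+\int_0^yb$ this proves (2). By Fubini's theorem,
$$\iint\Gamma\,d\nu\,d\nu'=\langle J\nu',A_\Gamma J\nu\rangle \tag{7}$$
for every kernel of the form (2) with bounded coefficients, including $\hat\Gamma_K$.

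The map $J$ sends the point mass at $x$ to $(1,\mathbf 1_{[0,x)})$, and these vectors span a dense subspace. The identity $A_{\Gamma_0}=I$ and the norm bound follow from the definition. Testing $A_\Gamma\succeq\kappa I$ on $(0,|B|^{-1/2}\mathbf 1_B)$ for intervals $B$ shrinking to $x$ gives $a(x)\ge\kappa$. ∎

For absolutely continuous $f$ with $f'\in L_2$ let $Df=(f(0),f')\in\mathbb H$. Then $\int f\,d\nu=\langle Df,J\nu\rangle$, and
$$\Gamma_0[\nu]=\sup_f\Big\{2\int f\,d\nu-\|Df\|^2\Big\},\qquad\Gamma_N[\nu]=\sup_f\Big\{2\int f\,d\nu-\|f\|_2^2-\|f'\|_2^2\Big\}.$$
Since $\|f\|_2^2\le2f(0)^2+\|f'\|_2^2$, we obtain $\Gamma_N\succeq\Gamma_0/2$. For $\gamma>2$, Lemma 1 now shows that each $\Gamma\in\mathcal E(\gamma)$ lies between two fixed positive multiples of $\Gamma_N$. Hence $\lambda_k\simeq k^{-2}$ by the min-max principle.

If $d(\tilde\Gamma,\Gamma)=\delta$, then polarization and scaling give
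$$\Big|\iint(\tilde\Gamma-\Gamma)\,d\nu\,d\nu'\Big|\le\delta\,\Gamma[\nu]^{1/2}\,\Gamma[\nu']^{1/2}. \tag{8}$$

### 6.2 Proofs of Theorem 1 and Corollary 2

*Step 1: Weights.* We drop the curve index and write
$$P_u(x)=\sum_{r=0}^m\beta_{u,r}(Kx-u+1)^r,\qquad\beta_{u,r}=\sum_{x_j\in I_u}w_{u,r,j}Y_j .$$
Each cell contains $\simeq ph$ design points. Consider a polynomial of degree $m$ whose maximal modulus on $I_u$ is one. By Markov's inequality for polynomials, its modulus is at least $1/2$ on a subinterval of length $h/(4m^2)$. For small $c_0$ this subinterval contains $\gtrsim ph$ design points. Thus the Gram matrix of the least squares problem has smallest eigenvalue $\gtrsim ph$, and
$$|w_{u,r,j}|\lesssim(ph)^{-1},\qquad\sum_jw_{u,r,j}=\mathbf 1_{\{r=0\}}. \tag{9}$$

*Step 2: Bias.* For $u<v$, the function $\mathbb E\hat R_{u,v}$ is the tensor product fit to the values of $\Gamma$ at the design points in $I_u\times I_v\subset T$. Let $(x,y)\in T$ lie within $3h$ of this rectangle. The fit reproduces the Taylor polynomial of $\Gamma$ of degree $m$ at $(x,y)$. The Taylor remainder is $\mathcal O(h^\gamma)$ on the rectangle, since $T$ is convex. By (9),
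$$\big|\partial_1^{s_1}\partial_2^{s_2}(\mathbb E\hat R_{u,v}-\Gamma)(x,y)\big|\lesssim h^{\gamma-s_1-s_2},\qquad s_1+s_2\le2 .$$
Let $\hat A$ be the operator on $\mathbb H$ with coefficients (3). It follows that
$$\|\mathbb E\hat a-a\|_\infty\lesssim h^{\gamma-1},\qquad\|\mathbb E\hat A-A_\Gamma\|\lesssim h^{\gamma-2}. \tag{10}$$

*Step 3: Normalized contrasts.* Let $\xi\in\mathbb R^{(m+1)K}$ consist of $\beta_{1,0}$ and the contrasts
$$h^{-1/2}(\beta_{u,0}-\beta_{u-1,0})\quad(u\ge2),\qquad h^{-1/2}\beta_{u,r}\quad(u\ge1,\ 1\le r\le m).$$
We say that these contrasts belong to cell $u$. We claim that
$$\|\operatorname{Cov}(\xi)\|\lesssim\tau:=1+K^2/p. \tag{11}$$
By (9), each contrast has the form $\sum_j\nu\{x_j\}Y_j$. The measure $\nu$ has total mass zero, is supported in two adjacent cells, and has atoms of size $\mathcal O(h^{-1/2}(ph)^{-1})$. Hence $J\nu=(0,F)$, where $F$ is supported in these cells and $|F|\lesssim h^{-1/2}$. Therefore $\|J\nu\|\lesssim1$ and $\sum_j\nu\{x_j\}^2\lesssim K^2/p$.

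The supports have bounded overlap, and $\|A_\Gamma\|\lesssim1$. So a linear combination of contrasts with a unit coefficient vector has variance $\mathcal O(1)$ from $Z$ and $\mathcal O(K^2/p)$ from the errors. Since $\operatorname{Var}\beta_{1,0}\lesssim1$, this proves (11).

Let $N$ be the empirical covariance matrix of $\xi_1,\dots,\xi_n$ minus $\operatorname{Cov}(\xi)$. The empirical covariance has the law of the second moment matrix of $n-1$ independent centered Gaussian vectors. For $n'$ such vectors in dimension $d'$ with covariance $C$, the expected error in operator norm is $\lesssim\|C\|(\sqrt{d'/n'}+d'/n')$ (Vershynin, 2018, Theorem 4.7.1). Hence $\mathbb E\|N\|\lesssim\tau\sqrt{K/n}$ for $K\le n$.

*Step 4: The bound $\|\hat A-\mathbb E\hat A\|\lesssim\|N\|$.* For $x$ within $3h$ of $I_u$ we can write
$$\begin{aligned}P_u'(x)&=\mathbf t_u(x)^\top\xi,&\|\mathbf t_u(x)\|&\lesssim h^{-1/2},\\ P_{u+1}(x)-P_{u-1}(x)&=\mathbf z_u(x)^\top\xi,&\|\mathbf z_u(x)\|&\lesssim h^{1/2}.\end{aligned}$$
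Here $\mathbf t_u$ involves only coordinates of cell $u$, and $\mathbf z_u$ only those of the cells $u-1,u,u+1$. For $x\in I_u$,
$$\hat a(x)-\mathbb E\hat a(x)=\mathbf t_{\bar u}(x)^\top N\,\mathbf z_{\bar u}(x), \tag{12}$$
so $\|\hat a-\mathbb E\hat a\|_\infty\lesssim\|N\|$. The variables $P_1(0)$ and $P_2(0)$ are linear in $\xi$ with coefficient vectors of bounded norm. Thus $|\hat b_0-\mathbb E\hat b_0|\lesssim\|N\|$.

For $f\in L_2$, the vectors $\int_{I_u}f\,\mathbf t_u$ are mutually orthogonal and have norms $\lesssim\|f\mathbf 1_{I_u}\|_2$. Hence
$$\Big\|\sum_u\int_{I_u}f\,\mathbf t_u\Big\|\lesssim\|f\|_2, \tag{13}$$
and the same bound holds with $\mathbf t_{u\vee2}$ in place of $\mathbf t_u$. This gives $\|\hat b-\mathbb E\hat b\|_2\lesssim\|N\|$.

By (13), the kernel which equals $\mathbf t_u(x)^\top N\mathbf t_v(y)$ on $I_u\times I_v$, for all $u,v$, has operator norm $\lesssim\|N\|$. It agrees with $\hat g-\mathbb E\hat g$ outside the squares $I_u\times I_u$. On these squares both kernels are $\mathcal O(\|N\|/h)$. Their difference is block diagonal with blocks of side $h$, so its operator norm is also $\lesssim\|N\|$. This completes Step 4.

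By (7), $d(\hat\Gamma_K,\Gamma)\le\kappa^{-1}\|\hat A-A_\Gamma\|$, which proves the first assertion. The stochastic term is $\lesssim K^{2-\gamma}$ if $K^{2\gamma-3}\lesssim n$ and $K^{2\gamma+1}\lesssim np^2$. This proves the second. ∎

*Proof of Corollary 2.* Part i) follows from the min-max principle, and part ii) from the definition. For iii), let the measures $\nu$ and $\nu^*$ represent the errors of the best predictors under $\hat\Gamma$ and $\Gamma$. Then $\nu'=\nu-\nu^*$ lies in the predictor space. It is $\hat\Gamma$-orthogonal to $\nu$ and $\Gamma$-orthogonal to $\nu^*$. Hence $\Gamma[\nu']=\iint(\Gamma-\hat\Gamma)\,d\nu\,d\nu'$, and (8) yields $\Gamma[\nu']\le\delta^2\Gamma[\nu]$. Now use $\Gamma[\nu]=\Gamma[\nu^*]+\Gamma[\nu']$. ∎

### 6.3 Proof of Theorem 3

We know from Section 6.1 that $\omega_k\simeq k$. As $\gamma>3$, the functions $a$ and $b$ are bounded in $C^2$, and $g$ is Lipschitz on the square. The first derivatives of $g$ are $\eta$-Hölder on each of the two triangles.

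Let $(\lambda,\phi)$ be a normalized eigenpair. Put $\omega=\lambda^{-1/2}\gtrsim1$ and $F(x)=\int_x^1\phi$. We identify $\phi$ with the measure $\phi\,dx$, so that $J\phi=(F(0),F)$. Applying (7) with point masses $\nu'$ gives
$$\lambda D\phi=A_\Gamma J\phi,\qquad\kappa\|J\phi\|^2\le\Gamma[\phi]=\lambda. \tag{14}$$
The second component of this equation reads
$$w:=\lambda\phi'=aF+\zeta,\qquad\zeta(x)=F(0)b(x)+\int_0^1g(x,y)F(y)\,dy. \tag{15}$$
Since $g$ is continuous across the diagonal, $\zeta$ is $C^1$ with $\zeta'(x)=F(0)b'(x)+\int_0^1\partial_1g(x,y)F(y)\,dy$. In particular $\phi\in C^2$. By (14), $\|\zeta\|_\infty+\|\zeta'\|_\infty\lesssim\omega^{-1}$.

*Step 1: Uniform bounds.* Let $H=a\lambda\phi^2+w^2$. Using $w'=a'F-a\phi+\zeta'$ and $F=(w-\zeta)/a$, we find
$$H'=a'\lambda\phi^2+2w\big(a'(w-\zeta)/a+\zeta'\big).$$
So $|H'|\lesssim H+\lambda$. Also $\int H\lesssim\lambda$ by (14) and (15). Gronwall's inequality gives $\max(H+\lambda)\lesssim\min(H+\lambda)\lesssim\lambda$. Therefore
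$$\|\phi\|_\infty\lesssim1,\qquad\|F\|_\infty\lesssim\omega^{-1}. \tag{16}$$

*Step 2: The nonlocal term is small.* Let $v=(v_0,v_1)$ be either $(1,0)$ or $(0,\mathbf 1_{[0,x]})$. Put $(u_0,u)=A_\Gamma^{-1}v$, which has norm at most $1/\kappa$. The identity
$$u=\frac1a\Big(v_1-u_0b-\int_0^1g(\cdot,y)u(y)\,dy\Big)$$
shows that the supremum and the total variation of $u$ are $\mathcal O(1)$. By (14), integration by parts and (16),
$$|\langle v,J\phi\rangle|=\lambda\Big|u_0\phi(0)+\int_0^1u\phi'\Big|\lesssim\lambda .$$
Thus
$$|F(0)|+\sup_x\Big|\int_0^xF\Big|\lesssim\omega^{-2}. \tag{17}$$
Integrating by parts in the definition of $\zeta$ now gives $\|\zeta\|_\infty\lesssim\omega^{-2}$.

Next, let $f$ have bounded $\eta$-Hölder norm on an interval $B$. Extend it by constants and mollify at scale $1/\omega$. This yields $f=f_1+f_2$ with $\|f_1\|_\infty\lesssim\omega^{-\eta}$ and $\|f_2\|_\infty+\|f_2'\|_\infty\lesssim\omega^{1-\eta}$. Use (16) for $f_1$, and integration by parts with (17) for $f_2$. We get $|\int_BfF|\lesssim\omega^{-1-\eta}$. Applying this to $\partial_1g(x,\cdot)$ on $[0,x]$ and on $[x,1]$ shows that $\|\zeta'\|_\infty\lesssim\omega^{-1-\eta}$.

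*Step 3: The Liouville transformation.* Divide (15) by $\lambda a$ and differentiate. By Step 2 and $F(1)=0$,
$$(\phi'/a)'+\omega^2\phi=\mathcal O(\omega^{1-\eta}),\qquad|\phi'(0)|+|\phi'(1)|\lesssim1 .$$
Let $\alpha=a^{1/4}$ and $s(x)=\int_0^x\alpha^2$. Define $\psi$ on $[0,S]$ by $\phi=\alpha\cdot\psi(s)$. Then $\int_0^S\psi^2=1$, and direct differentiation gives
$$(\phi'/a)'=\alpha\,\psi''(s)+(\alpha'\alpha^{-4})'\,\psi(s).$$
As $\psi$ is bounded, we obtain $\psi''+\omega^2\psi=\mathcal O(\omega^{1-\eta})$ and $|\psi'(0)|+|\psi'(S)|\lesssim1$. Variation of constants yields, uniformly on $[0,S]$,
$$\psi(t)=\psi(0)\cos(\omega t)+\mathcal O(\omega^{-\eta}),\qquad\omega^{-1}\psi'(t)=-\psi(0)\sin(\omega t)+\mathcal O(\omega^{-\eta}).$$
The normalization gives $\psi(0)^2=2/S+\mathcal O(\omega^{-\eta})$. The boundary condition at $S$ then gives $\sin(\omega S)=\mathcal O(\omega^{-\eta})$. Hence there is an integer $l$ with
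$$\omega=\frac{\pi l}S+\mathcal O(\omega^{-\eta}),\qquad\phi=\pm\sqrt{2q'}\cos(\pi lq)+\mathcal O(\omega^{-\eta}). \tag{18}$$

*Step 4: The index.* The kernels $(1-t)\Gamma+t\Gamma_N$, $0\le t\le1$, lie in one elliptic class with modified constants. Let $\omega_k(t)$ and $S(t)$ be the associated quantities, which are continuous in $t$. By (18) there is a constant $k_0'\ge2$ such that, for all $k\ge k_0'$ and all $t$, the number $\omega_k(t)S(t)/\pi$ is within $1/4$ of an integer. By continuity this integer does not depend on $t$. At $t=1$ it is $k-1$. So $l=k-1$ in (18), which proves the second part of (5).

For $j,k\ge k_0'$ we get $|\omega_j-\omega_k|\ge\pi|j-k|/(2S)$. For $j<k_0'$ and $k\ge k_0:=2k_0'$ we have $\omega_k-\omega_j\ge\omega_k-\omega_{k_0'}\gtrsim k$. ∎

### 6.4 Proofs of Theorems 4 and 8

The first lemma is a sup-norm bound in the spirit of the relative perturbation theory of Jirak and Wahl (2023).

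**Lemma 2.** *Let $\gamma>3$ and $\delta=d(\hat\Gamma,\Gamma)$. For $k\ge k_0$, a $k$-th eigenfunction $f$ of $\hat\Gamma$ satisfies $\ell_\infty(f,\phi_k)\lesssim k\delta$.*

*Proof.* Since $\ell_\infty\le1$, we may assume that $k\delta$ is below a small constant. By Corollary 2, $\hat\omega=\hat\lambda_k^{-1/2}$ satisfies $|\hat\omega-\omega_k|\lesssim k\delta$. So (5) gives $|\hat\omega-\omega_j|\gtrsim|j-k|$ for all $j$.

The $\phi_j$ are complete because $\Gamma$ is elliptic. Write $f=\sum_jc_j\phi_j$. Then $(\hat\lambda_k-\lambda_j)c_j=\langle\phi_j,(\hat\Gamma-\Gamma)f\rangle$. Apply (8) to $f$ and to finite linear combinations of the $\phi_j$. By duality,
$$\sum_j\frac{(\hat\lambda_k-\lambda_j)^2}{\lambda_j}\,c_j^2\le\delta^2\,\Gamma[f]\le\frac{\delta^2\hat\lambda_k}{1-\delta}.$$
Moreover,
$$\frac{|\hat\lambda_k-\lambda_j|}{\sqrt{\lambda_j}}=\hat\lambda_k\,|\omega_j-\hat\omega|\,\frac{\omega_j+\hat\omega}{\omega_j}\gtrsim\hat\lambda_k|j-k| .$$
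Hence $\sum_j(j-k)^2c_j^2\lesssim\delta^2/\hat\lambda_k\lesssim k^2\delta^2$. By the Cauchy–Schwarz inequality, $\sum_{j\ne k}|c_j|\lesssim k\delta$. Also $1-|c_k|\le\sum_{j\neq k}c_j^2\lesssim k^2\delta^2$. The claim follows since $\sup_j\|\phi_j\|_\infty\lesssim1$. ∎

Let $X=\sup_x|\int_0^x(\hat a-a)|$.

**Lemma 3.** *For $3\le K\le c_0p$ we have $\mathbb EX^2\lesssim K^{2-2\gamma}+\tau^2/(nK)$.*

*Proof.* The bias is bounded in (10). For an interval $B$ let $G(B)=\int_B(\hat a-\mathbb E\hat a)$. By (12),
$$G(B)=\operatorname{tr}(Q_BN),\qquad Q_B=\sum_u\int_{B\cap I_u}\mathbf z_{\bar u}(x)\,\mathbf t_{\bar u}(x)^\top dx .$$
The $u$-th summand has Frobenius norm $\lesssim|B\cap I_u|$. Each matrix entry is affected by a bounded number of summands. Thus $\|Q_B\|_F^2\lesssim\sum_u|B\cap I_u|^2\le h|B|$.

The variance formula for Gaussian quadratic forms and (11) give
$$\operatorname{Var}G(B)\le\frac{2\|\operatorname{Cov}(\xi)\|^2\,\|Q_B\|_F^2}{n-1}\lesssim v|B|,\qquad v=\frac{\tau^2h}n .$$
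The fourth moment of a centered Gaussian quadratic form is at most $15$ times its squared variance. So $\mathbb EG(B)^4\lesssim v^2|B|^2$.

Let $G_l$ be the maximum of $|G(B)|$ over the dyadic intervals of length $2^{-l}$. Then $\mathbb EG_l^4\lesssim v^22^{-l}$ and $\sup_x|G([0,x])|\le\sum_{l\ge0}G_l$. By Minkowski's inequality this supremum has $L_4$ norm $\lesssim\sqrt v$. ∎

**Lemma 4.** *Let $\gamma>3$, $0<\theta\le1$ and $M=\lceil\theta^{-1/2}\rceil$. With $W=1+X^2/\theta^2$ we have, for all $k\ge k_0$,*
$$\ell_\infty(\tilde\phi_k,\phi_k)\lesssim(k\theta+k^{-\eta})\,W .$$

*Proof.* The function $\int_0^x\bar a$ interpolates $\int_0^x\hat a$ linearly at mesh $1/M$, and $a$ is Lipschitz. Therefore
$$\sup_x\Big|\int_0^x(\bar a-a)\Big|\lesssim X+M^{-2}\lesssim\theta W,\qquad\|\bar a-a\|_\infty\lesssim MX+M^{-1}\lesssim\sqrt{\theta W}.$$
Suppose that $\|\bar a-a\|_\infty\le\kappa/2$. A Taylor expansion followed by integration by parts gives
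$$\int_0^x(\sqrt{\bar a}-\sqrt a)=\int_0^x\frac{\bar a-a}{2\sqrt a}+\mathcal O\big(\|\bar a-a\|_\infty^2\big)=\mathcal O(\theta W).$$
Replacing $a$ by $\bar a$ in (4) thus changes the phase by $\mathcal O(k\theta W)$ and the amplitude by $\mathcal O(\sqrt{\theta W})$. Hence
$$\ell_\infty(\tilde\phi_k,\Phi_k[a])\lesssim(k\theta+\sqrt\theta)\,W.$$
If instead $\|\bar a-a\|_\infty>\kappa/2$, then $\sqrt{\theta W}\gtrsim1$ and this bound is trivial. Finally use $2\sqrt\theta\le k\theta+k^{-1}$ and Theorem 3. ∎

*Proof of Theorem 4.* Choose $K$ as in (6). Then $\tau\simeq K^2/p$, and Lemma 3 gives
$$(\mathbb EX^2)^{1/2}\lesssim K^{1-\gamma}+\frac{K^{3/2}}{p\sqrt n}.$$
The first term is $\lesssim1/k^\star$. If $\sqrt p\le(np^2)^{1/(2\gamma+1)}$, the second term is bounded by a multiple of the first. Otherwise $K\simeq\sqrt p$, and the second term is of order $n^{-1/2}p^{-1/4}\le1/k^\star$.

So $\mathbb EW\lesssim1$ in Lemma 4 with $\theta=1/k^\star$. By Lemmas 2 and 4, the supremum in the theorem is $\lesssim W+d(\hat\Gamma,\Gamma)/\rho$. Theorem 1 completes the proof. ∎

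*Proof of Theorem 8.* Steps 1, 2 and 4 of Section 6.2 and Lemma 4 do not use Gaussianity. Consider a contrast in $\xi$ with measure $\nu$. As $\nu$ has mass zero, the part due to $Z$ is a combination of increments over distances at most $2h$, with total weight $\mathcal O(h^{-1/2})$. Its $L_4$ norm is therefore $\mathcal O(1)$. The part due to the errors has $L_4$ norm $\lesssim(\sum_j\nu\{x_j\}^2)^{1/2}\lesssim\sqrt\tau$. After centering, $\beta_{1,0}$ has bounded $L_4$ norm.

Thus each entry of $N$ has second moment $\lesssim\tau^2/n$. The first claim follows from $\|N\|\le\|N\|_F$. By (10), (12) and $X\le\int|\hat a-a|$, we have $\mathbb EX^2\lesssim K^{2-2\gamma}+\tau^2/n\lesssim(k^\dagger)^{-2}$. Now apply Lemma 4 with $\theta=1/k^\dagger$. ∎

### 6.5 Proofs of Theorems 5 and 6 and of Corollary 7

We use two standard reductions (Tsybakov, 2009, Theorems 2.2 and 2.5). Suppose that hypotheses $\mathbb P_0,\dots,\mathbb P_R$ are pairwise $s$-separated in a pseudometric. Then the minimax risk is $\gtrsim s$ in each of the following cases:

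- $R=1$ and $\operatorname{KL}(\mathbb P_1\|\mathbb P_0)\le1$;
- $R\ge2$ and $\max_l\operatorname{KL}(\mathbb P_l\|\mathbb P_0)\le(\log R)/10$.

Our base kernel is $\Gamma_*=4\kappa\Gamma_N$. It satisfies $\Gamma_*\succeq2\kappa\Gamma_0$ and $\|\Gamma_*\|_{\gamma;T}\le L/2$. Call a symmetric $\Delta$ *admissible* if $\|\Delta\|_{\gamma;T}\le L/2$ and $\Delta\succeq-\kappa\Gamma_0$. Then $\Gamma_*+\Delta\in\mathcal E(\gamma)$. For $\gamma>2$, Lemma 1 shows that every $\Delta$ of sufficiently small Hölder norm is admissible.

Bold letters denote evaluation at the design points, and $\Sigma=\boldsymbol\Gamma_*+\sigma^2I_p$. For admissible $\Delta$, the eigenvalues of $\Sigma^{-1/2}\boldsymbol\Delta\Sigma^{-1/2}$ are at least $-1/2$. Since $t-\log(1+t)\le t^2$ for $t\ge-1/2$, the laws of the full sample satisfy
$$\operatorname{KL}(\mathbb P_{\Gamma_*+\Delta}\|\mathbb P_{\Gamma_*})\le\mathcal K(\Delta):=\frac n2\big\|\Sigma^{-1/2}\boldsymbol\Delta\Sigma^{-1/2}\big\|_F^2 .$$
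Taking the supremum over measures on the design points and using $\int f\,d\nu=\langle Df,J\nu\rangle$, we also have
$$\mathbf f^\top\Sigma^{-1}\mathbf f=\sup_\nu\frac{(\int f\,d\nu)^2}{\Gamma_*[\nu]+\sigma^2\sum_j\nu\{x_j\}^2}\lesssim\min\big(\|Df\|^2,\ p\|f\|_\infty^2\big). \tag{19}$$
Below, $c_1>0$ is a sufficiently small constant.

*Proof of Theorem 5.* Fix a smooth function $\chi\ne0$ with support in $(0,1)$. For $B\subset\{1,\dots,K\}$ put
$$f_B(x)=\sum_{u\in B}\chi(Kx-u+1),\qquad\Delta_B=c_1K^{-(\gamma\vee2)}f_B\otimes f_B .$$
These perturbations are admissible. All the kernels $\Gamma=\Gamma_*+\Delta_B$ are bounded by a fixed multiple of $\Gamma_0$. For them,
$$d(\tilde\Gamma,\Gamma)\gtrsim d_0(\tilde\Gamma,\Gamma):=\sup_{\nu\ne0}\frac{|\tilde\Gamma[\nu]-\Gamma[\nu]|}{\Gamma_0[\nu]},$$
and $d_0$ satisfies the triangle inequality.

By Lemma 1, the $d_0$-distance between two hypotheses is $\|A_{\Delta_B}-A_{\Delta_{B'}}\|$, where $A_{\Delta_B}=c_1K^{-(\gamma\vee2)}Df_B\otimes Df_B$. Suppose that $|B\setminus B'|\ge K/16$. Testing on $Df_{B\setminus B'}$ bounds the distance from below by
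$$c_1K^{-(\gamma\vee2)}\|f_{B\setminus B'}'\|_2^2\gtrsim c_1K^{2-(\gamma\vee2)}. \tag{20}$$

First take $K=2p$ and $B'=\emptyset$. Let $B$ index the cells containing no design point, so that $|B|\ge p$. The two laws coincide. By (20) we get the lower bound $1$ for $\gamma\le2$, and $p^{2-\gamma}$ for $\gamma>2$.

For $\gamma>2$, next take $K=\lceil\min((np^2)^{1/(2\gamma+1)},n^{1/(2\gamma-3)})\rceil$. By the Varshamov–Gilbert lemma (Tsybakov, 2009, Lemma 2.9), there are sets $B_0=\emptyset,B_1,\dots,B_R$ with $R\ge2^{K/8}$ and pairwise symmetric differences of size at least $K/8$. Each pair satisfies (20) in one of its two orders. By (19),
$$\mathcal K(\Delta_B)\lesssim c_1^2\,nK^{-2\gamma}\min(K^4,p^2)\le c_1^2K .$$
This gives the lower bound $K^{2-\gamma}$, which accounts for the other two terms of $\rho$. ∎

*Proof of Theorem 6, i).* Let $\theta=1/k^\star$ and $0<t\le c_1\theta$. We first construct an admissible $\Delta$ with kink $4\kappa tx$ and $\mathcal K(\Delta)\le1$.

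*Case 1: $\theta=n^{-1/2}p^{-1/4}$.* Take $\Delta(x,y)=2\kappa t(x\wedge y)^2$. Its kink is $4\kappa tx$, and its other coefficients vanish. Therefore $0\preceq\Delta\preceq4\kappa t\Gamma_0\preceq2t\Gamma_*$. If $s_1\ge\dots\ge s_p$ are the eigenvalues of $\boldsymbol\Gamma_*$, it follows that
$$\mathcal K(\Delta)\le2nt^2\sum_j\Big(\frac{s_j}{s_j+\sigma^2}\Big)^2\le2nt^2\sum_j\min(1,s_j/\sigma^2).$$
By the cosine expansion of $\Gamma_*$, the matrix $\boldsymbol\Gamma_*$ is the sum of a matrix of rank at most $r$ and a positive semidefinite matrix of trace $\mathcal O(p/r)$. So $\sum_{j>r}s_j\lesssim p/r$. With $r=\lceil\sqrt p\rceil$ we obtain $\mathcal K(\Delta)\lesssim nt^2\sqrt p\le c_1^2$.

*Case 2: $\theta=h_0^{\gamma-1}$, where $h_0=\max(p^{-1},(np^2)^{-1/(2\gamma+1)})$.* Put $h=h_0/C_0$. Let $\chi_0$ be smooth on $[0,\infty)$, with $\chi_0(0)=0$, $\chi_0'(0)=-1/2$ and $\chi_0=0$ on $[1,\infty)$. Define
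$$\Delta(x,y)=4\kappa\,t\,h\,x\,\chi_0\big((y-x)/h\big),\qquad(x,y)\in T,$$
and extend it symmetrically. Its kink is $4\kappa tx$, and $\|\Delta\|_{\gamma;T}\lesssim th^{1-\gamma}\lesssim c_1$.

If $h_0=1/p$, then $\boldsymbol\Delta=0$ by Assumption 2. Otherwise $\boldsymbol\Delta$ has $\mathcal O(p^2h)$ nonzero entries, each of size $\mathcal O(th)$. Since $\Sigma\succeq\sigma^2I_p$,
$$\mathcal K(\Delta)\lesssim np^2h^3t^2\lesssim c_1^2\,np^2h_0^{2\gamma+1}=c_1^2 .$$

*Separation.* Choose $t=c_1\min(\theta,1/k)$. The two hypotheses have the kinks $a_0=4\kappa$ and $a_t(x)=4\kappa(1+tx)$. For $a_t$, the time change in (4) satisfies
$$q(x)=x-\frac t4\,x(1-x)+\mathcal O(t^2),\qquad q'=1+\mathcal O(t).$$
Consequently,
$$\Phi_k[a_t](x)-\Phi_k[a_0](x)=\frac{\sqrt2\,\pi(k-1)t}4\,x(1-x)\sin\big(\pi(k-1)x\big)+\mathcal O(t+k^2t^2).$$
For small $c_1$ and large $k$, the right side has $L_2$ norm of order $kt$ and smaller than one. Both functions have unit norm, so $\ell_2(\Phi_k[a_t],\Phi_k[a_0])\simeq kt$.

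By Theorem 3, passing to the true eigenfunctions changes this distance by $\mathcal O(k^{-\eta})$. For $k\ge C_1\theta^{-1/(1+\eta)}$ with $C_1\ge1$ we have $k^{-\eta}\le C_1^{-\eta}\min(k\theta,1)$. So for large $C_1$, the eigenfunctions are separated by a constant multiple of $\min(k\theta,1)$. ∎

*Proof of Theorem 6, ii).* Let $\lambda_j^*$ be the eigenvalues of $\Gamma_*$, so that $\lambda_k^*-\lambda_{k+1}^*\simeq k^{-3}$. For $0<\vartheta\le c_1$ define
$$\Delta_j=(\lambda_k^*-\lambda_{k+1}^*)\Big[\sin\vartheta\cos\vartheta\,(e_j\otimes e_{j+1}+e_{j+1}\otimes e_j)+\sin^2\vartheta\,(e_{j+1}\otimes e_{j+1}-e_j\otimes e_j)\Big].$$
The kernel $\Gamma_*+\Delta_k$ has the same eigenvalues as $\Gamma_*$. Its $k$-th eigenfunction is $e_k\cos\vartheta+e_{k+1}\sin\vartheta$, at $\ell_2$-distance $\simeq\vartheta$ from $e_k$. We have $\|\Delta_j\|_{\gamma;T}\lesssim\vartheta k^{-3}j^\gamma$, and (19) gives $\mathcal K(\Delta_k)\lesssim n\vartheta^2k^{-6}\min(k^4,p^2)$. We may therefore take
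$$\vartheta=c_1\min\Big(1,\ k^{3-\gamma},\ \frac k{\sqrt n}+\frac{k^3}{p\sqrt n}\Big).$$

Next, $e_{j+2p}=-e_j$ at the design points for $j\ge2$. So $\Delta_k-\Delta_{k+2p}$ vanishes on the grid. It is admissible for $\vartheta=c_1\min(1,k^3(k+p)^{-\gamma})$. The additional term acts only on the span of $e_{k+2p}$ and $e_{k+2p+1}$. There the eigenvalues stay below $\lambda_{k+2}^*+\mathcal O(c_1k^{-3})<\lambda_{k+1}^*$. Thus the first $k+1$ eigenpairs are those of $\Gamma_*+\Delta_k$. The larger of the two choices of $\vartheta$ gives the claim. ∎

*Proof of Corollary 7.* Since $\min(k\rho,k^{-\eta})\le\rho^{\eta/(1+\eta)}$, we have
$$\max_{k\le\bar k}r_k\le\rho^{\eta/(1+\eta)}+\bar k/k^\star .$$
With Theorem 4 this proves sufficiency in i). Necessity follows from Theorem 6 i), applied with $k=\bar k$ along a subsequence on which $\bar k/k^\star$ stays away from zero. For $k\ge C_1(k^\star)^{1/(1+\eta)}$ we have $k^{-\eta}\lesssim k/k^\star$, so the upper and lower bounds match.

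In ii) we have $\eta=\gamma-3$. For $k\ge k_1$, Theorem 6 ii) gives the lower bound $k^{-\eta}$. This matches Theorem 4 if $k\le C_1(k^\star)^{1/(1+\eta)}$, and larger $k$ are covered by i). Part iii) follows directly from Theorem 6 ii). ∎
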